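# Adaptive expansion, contraction and shrink parameters do not remove the effect of dimensionality on the Nelder-Mead algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the unmodified Nelder-Mead algorithm, with reflection parameter 1, as the dimension $n$ grows. Our main result concerns the experiment that motivated the adaptive parameters of Gao and Han: $f(x)=x^Tx$, started at $(1,\dots,1)$ with the coordinate simplex of step $0.05$. For $n\ge1.44\cdot10^8$ and every choice of the expansion, contraction and shrink parameters, halving the best function value takes between $1.6\,n^{5/2}$ and $3\,n^{5/2}$ iterations, all of which are reflections. A suitably large, randomly oriented regular simplex needs only $\Theta(n^{3/2})$ iterations with high probability. The proofs rest on a new descent property of the reflection step. We also show that for $n\ge48$, on every strictly convex function, the adaptive parameters need $\Omega(n^2)$ iterations to change the coordinates by as much as the initial step, in root mean square.

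**Keywords** Nelder-Mead method · Adaptive parameter · Effect of dimensionality · Iteration complexity

## 1 Introduction

The Nelder-Mead algorithm [11] seeks a minimizer of $f:\mathbb R^n\to\mathbb R$ by comparing function values. It maintains a nondegenerate simplex $\Delta$ with $N=n+1$ vertices, numbered so that the values $f_i=f(x_i)$ satisfy $f_1\le\dots\le f_N$. Let $\bar x$ be the centroid of $x_1,\dots,x_n$, and let $d=x_N-\bar x$. Throughout the paper the reflection parameter is $\alpha=1$, so the trial points are
$$x_r=\bar x-d,\qquad x_e=\bar x-\beta d,\qquad x_{oc}=\bar x-\gamma d,\qquad x_{ic}=\bar x+\gamma d,$$
where $\beta>1$ and $0<\gamma<1$. We use the rules of Lagarias et al. [9], in exact arithmetic.

**One iteration**

1. If $f_1\le f_r<f_n$, accept $x_r$.
2. If $f_r<f_1$, accept $x_e$ when $f_e<f_r$, and accept $x_r$ otherwise.
3. If $f_n\le f_r<f_N$, accept $x_{oc}$ when $f_{oc}\le f_r$. If $f_r\ge f_N$, accept $x_{ic}$ when $f_{ic}<f_N$.
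4. Replace $x_N$ by the accepted point. If there is none, shrink $\Delta$ towards $x_1$ by a factor $\delta\in(0,1)$.

An iteration is a *reflection* if it accepts $x_r$. The rule for breaking ties plays no part in our results.

The standard parameters are $(\beta,\gamma,\delta)=(2,\frac12,\frac12)$. Convergence results are known in low dimensions [4, 8, 9], and McKinnon [10] showed that the method can fail on strictly convex functions of two variables. Much less is known about the *effect of dimensionality*, the loss of efficiency observed as $n$ grows. Torczon [13] investigated it numerically. Han and Neumann [6] analyzed $x^Tx$ in the case where one initial vertex is already the minimizer.

Gao and Han [5] pointed out that no comparable analysis was available for general initial simplices. They proved a descent property for expansions and contractions, attributed the inefficiency to an excess of reflections, and proposed
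$$\beta=1+\frac2n,\qquad \gamma=\frac34-\frac1{2n},\qquad \delta=1-\frac1n. \tag{1.1}$$
Their guiding experiment was
$$f(x)=x^Tx,\qquad \Delta_0=\{\mathbf 1,\ \mathbf 1+he_1,\ \dots,\ \mathbf 1+he_n\},\qquad \mathbf 1=(1,\dots,1)^T, \tag{1.2}$$
with $h=0.05$. For $n\le100$, reflections came to dominate under the standard parameters, while their fraction stayed at most $0.45$ under (1.1). Gao and Han asked how the parameters and the initial simplex are best chosen. Wessing [14] later gave numerical evidence for the importance of the initial simplex.

The closest complexity results known to us are those of Cao, Hu and Wang [2]. They obtain upper bounds, including $O(n^2\log(1/\varepsilon))$ in the strongly convex case, for a variant of the method of Spendley et al. [12]. That method keeps its simplex regular by design. For the Nelder-Mead algorithm one must also determine whether expansions and contractions change the shape.

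In this paper, we first prove a sufficient descent property for reflections, under a condition on the Hessian. We then identify a range of simplex sizes, widening like $\sqrt n$, in which the algorithm can neither contract nor expand. In this range we determine the number of iterations up to a constant factor, for nearly isotropic convex functions and for quadratic valleys.

Our main result, Theorem 4.1, applies this to (1.2). For $600/\sqrt n\le h\le0.05$, halving $f$ takes $\Theta(n^{5/2}/h)$ iterations, whatever $\beta,\gamma,\delta$ are. Thus no choice of these parameters changes the exponent $5/2$, although a different initial simplex lowers it to $3/2$. These theorems require very large $n$. We also give two lower bounds that hold from $n=10$ and $n=48$ on.

## 2 A sufficient descent property of the reflection step

Let $c$ be the centroid of all $N$ vertices, put $z_i=x_i-c$, and define
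$$S(\Delta)=\sum_{i=1}^Nz_iz_i^T=\sum_{i=1}^n(x_i-\bar x)(x_i-\bar x)^T+\frac nN\,dd^T. \tag{2.1}$$
The second expression shows that reflections preserve $S$. We call $\Delta$ *normalized* if $S(\Delta)=I$. In that case the Gram matrix of the $z_i$ is the orthogonal projection of $\mathbb R^N$ onto the vectors with zero sum. Hence $\|z_i\|^2=n/N$, and $\Delta$ is regular with edge $\sqrt2$. The algorithm is unaffected by affine changes of variables and by positive rescaling of $f$, so every initial simplex can be normalized.

In this section and the next, $\Delta$ is normalized and $f\in C^2$ satisfies
$$2(I-B)\preceq\nabla^2f(x)\preceq2I\quad\text{for all }x, \tag{2.2}$$
where $B$ is a fixed symmetric matrix with $0\preceq B\preceq I$. In particular $f$ is convex. We write
$$M=\operatorname{tr}B,\qquad g=\nabla f(c),\qquad \mu=\frac1N\sum_{i=1}^Nf_i,\qquad \varphi=(f_i-\mu)_{i=1}^N,$$
$$t=f_N-\mu,\qquad b=z_N^TBz_N,\qquad p=\frac n{2N}(f_N-f_r).$$

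By Taylor's formula,
$$f(c+\zeta)=f(c)+g^T\zeta+\|\zeta\|^2-\rho(\zeta),\qquad 0\le\rho(\zeta)\le\zeta^TB\zeta .$$
The numbers $\rho_i=\rho(z_i)$ have sum at most $M$. If $\bar\rho$ is their mean, then
$$\mu=f(c)+\frac nN-\bar\rho,\qquad \varphi_i=g^Tz_i-\rho_i+\bar\rho,\qquad 0\le\bar\rho\le\frac MN. \tag{2.3}$$
Since $\sum_i(g^Tz_i)^2=\|g\|^2$, it follows that
$$\bigl|\|\varphi\|-\|g\|\bigr|\le M,\qquad t-\frac MN\le g^Tz_N\le t+b. \tag{2.4}$$
Because $x_r=c-(1+2/n)z_N$, we have
$$f_N-f_r=\frac{2N}n\,g^Tz_N-\frac4n+\rho(x_r-c)-\rho_N .$$
Substituting $g^Tz_N=t+\rho_N-\bar\rho$ gives
$$p\ge t-\frac{M+2}N. \tag{2.5}$$

Gao and Han measure progress by the sum $N\mu$. A single reflection may lower $\mu$ by only about $2\|g\|/n^2$. We obtain a decrease of order $\|g\|/n^{3/2}$ by also measuring how the values are spread out. Define
$$\Gamma=\sum_{i<j}(f_j-f_i),\qquad \Lambda=\sum_{i<j<l}(f_l-f_j).$$
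The first is a multiple of Gini's mean difference, and both are combinations of sample L-moments [7]. With $\nu=N(n+2)$ and $\omega=\sqrt{6/(n\nu)}$, set
$$\Phi(\Delta)=\mu-\frac nN-\frac\omega2\Bigl(1+\frac{\omega(n-1)}3\Bigr)\Gamma-\frac{\omega^2}3\Lambda .$$
Note that $\omega\sim\sqrt6\,n^{-3/2}$ and $\omega N\le\sqrt{6/n}$.

**Theorem 2.1** *Let $n\ge2$, let $f$ satisfy (2.2), and let $\Delta$ be normalized. If the next simplex $\Delta'$ is obtained by a reflection, then*
$$\Phi(\Delta)-\Phi(\Delta')\ge\omega\Bigl[\|g\|-M-(M+2)\Bigl(1+\frac{\omega n}2\Bigr)\Bigr]. \tag{2.6}$$
*If $n\ge250000$, every normalized simplex also satisfies*
$$f(c)-0.71(\|g\|+M)\le\Phi(\Delta)\le f(c). \tag{2.7}$$

*Proof* Primes refer to $\Delta'$. Let $L=\sum_{i\le n}(f_r-f_i)_+$. We have
$$\sum_{i\le n}(f_N-f_i)=Nt,\qquad \sum_{i\le n}|f_i-f_r|=2Np-Nt+2L .$$
Therefore $\Gamma'-\Gamma=2N(p-t)+2L$, and (2.5) yields
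$$L\le\tfrac12(\Gamma'-\Gamma)+M+2. \tag{2.8}$$

Next we consider $\Lambda$. Let $\Gamma_*=\Gamma-Nt$ be the sum of $f_j-f_i$ over $i<j\le n$. The triples containing $x_N$ contribute
$$\sum_{i<j\le n}(f_N-f_j)=\tfrac12(n-1)Nt-\tfrac12\Gamma_*$$
to $\Lambda$. For $i<j\le n$, the largest of $f_i,f_j,f_r$ exceeds the middle one by at least $f_j-f_i-(f_r-f_i)_+$. So the triples containing $x_r$ contribute at least $\Gamma_*-(n-1)L$ to $\Lambda'$. Subtracting, we find
$$3\Gamma\le\nu t+2(\Lambda'-\Lambda)+2(n-1)L. \tag{2.9}$$

To bring in the gradient, put $\tilde f_i=\max(f_i,f_r)$. This changes the vector of values by at most $L$ in Euclidean norm. The $\tilde f_i$ lie in an interval of length $2Np/n$. Their sum of squared deviations from their mean is therefore
$$\frac1N\sum_{i<j}(\tilde f_j-\tilde f_i)^2\le\frac{2p\Gamma}n .$$
By (2.4) and the inequality of arithmetic and geometric means,
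$$\|g\|-M\le\sqrt{2p\Gamma/n}+L\le\frac\omega6(\nu p+3\Gamma)+L .$$
Insert (2.9), then bound $t$ by (2.5) and $L$ by (2.8). The result is
$$\|g\|-M-(M+2)\Bigl(1+\frac{\omega n}2\Bigr)\le\frac{\omega\nu}3p+\frac\omega3(\Lambda'-\Lambda)+\frac12\Bigl(1+\frac{\omega(n-1)}3\Bigr)(\Gamma'-\Gamma).$$
Multiplication by $\omega$ gives (2.6), because $\omega^2\nu p/3=2p/n=\mu-\mu'$.

For (2.7), the ranges of all triples sum to $(n-1)\Gamma/2$, so $0\le\Lambda\le(n-1)\Gamma/2$. Also
$$\Gamma=\sum_i(2i-N-1)\varphi_i\le\sqrt{n\nu/3}\,\|\varphi\|=\sqrt2\,\|\varphi\|/\omega .$$
By (2.3) and (2.4),
$$0\le f(c)-\Phi\le\frac MN+\Bigl(1+\frac{2\omega n}3\Bigr)\frac{\|g\|+M}{\sqrt2}.$$
For $n\ge250000$ we have $\omega n<0.005$, and (2.7) follows. □

The next lemma limits the speed of the simplex. It shows that, for large $n$, the factor $\omega$ in (2.6) is within about $\sqrt2$ of the fastest speed that reflections can sustain.

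**Lemma 2.2** *If $k$ reflections are applied to a normalized simplex, then the centroids satisfy*
$$\|c_k-c_0\|\le\frac{\sqrt{12}\,(k+N)}{N\sqrt n}.$$

*Proof* We may assume that $c_0=0$ and $c_k=De$, with $D>0$ and $\|e\|=1$. Give the vertices permanent labels, each reflected point inheriting the label of the vertex it replaces. Let $P_i$ be the set of values of $e^Tx$ taken by the vertex labelled $i$. Then $\sum_i|P_i|\le k+N$.

A reflection moves the centroid by $2/\sqrt{nN}$. Hence every $\xi\in[0,D]$ is within $1/\sqrt{nN}$ of some $e^Tc_j$. Using the vertices of the $j$th simplex, we get
$$\sum_i\operatorname{dist}(\xi,P_i)^2\le1+N(e^Tc_j-\xi)^2\le\frac Nn .$$
The points within distance $\lambda$ of $P_i$ form a set of measure at most $2\lambda|P_i|$. This gives the familiar quantization bound
$$\int_0^D\operatorname{dist}(\xi,P_i)^2\,d\xi\ge\frac{D^3}{12|P_i|^2}.$$
Summing over $i$ and using the convexity of $x^{-2}$, we obtain $DN/n\ge D^3N^3/\bigl(12(k+N)^2\bigr)$. □

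## 3 When the simplex can neither contract nor expand

In a normalized simplex, curvature affects function values at the scale 1. A gradient spread evenly over the vertices affects them only at the scale $\|g\|/\sqrt n$. This suggests that expansions require $\|g\|$ to be of order $\sqrt n$. Contractions, as we show first, require $\|g\|\le3M+4$.

**Lemma 3.1** *Let $f$ satisfy (2.2), and let $\Delta$ be normalized.*

(i) *If $\|g\|>3M+4$, then $f_r<\min(f_n,\mu)$.*

(ii) *If $t+3b\le2n/N$, then $f_e\ge f_r$ for every $\beta>1$.*

*When both conditions hold, the iteration is a reflection.*

*Proof* The numbers $t-\varphi_i$ are nonnegative and sum to $Nt$. Since $\varphi$ has zero sum, $\|\varphi\|\le\|(t-\varphi_i)_i\|\le Nt$; compare [2, (10)]. In case (i), (2.4) gives $Nt>2M+4$, and so $2p>t$ by (2.5). Thus $f_r<f_N-Nt/n$, and the right-hand side is the mean of $f_1,\dots,f_n$.

In case (ii), (2.2) and (2.4) give
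$$\nabla f(x_r)^Tz_N\le g^Tz_N-2\Bigl(\frac nN-b\Bigr)\le t+3b-\frac{2n}N\le0 .$$
Since $x_e-x_r$ is a negative multiple of $z_N$, convexity implies $f_e\ge f_r$. □

A *reflection run* is a sequence of consecutive reflections that starts from a normalized simplex and has $f_r<\mu$ at each step. Subscripts on $c,g,\mu,t,b,\Phi$ now denote the iteration. Along a run $\mu$ decreases, so (2.3) gives
$$f(c_k)\le f(c_0)+M/N. \tag{3.1}$$

**Lemma 3.2** *If $\Delta_0,\dots,\Delta_k$ is a reflection run and $\|g_j\|\le G$ for $j\le k$, then*
$$t_k\le t_0+7G/\sqrt n+M/N .$$

*Proof* Let $j=\max(0,k-n)$. By (2.3), convexity and Lemma 2.2,
$$\mu_j-\mu_k\le G\|c_k-c_j\|+M/N\le7G/\sqrt n+M/N .$$
If $j=0$, all values on $\Delta_k$ are at most $\mu_0+t_0$, and the claim follows.

Suppose that $j>0$. At most $n$ vertices of $\Delta_j$ have values above $\mu_j$. While any of them remains, each step removes one, and every new vertex has a value below $\mu_j$. Hence all values on $\Delta_k$ are at most $\mu_j$, and the claim follows again. □

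In the next two theorems the parameters $\beta,\gamma,\delta$ are arbitrary and may change at every iteration.

**Theorem 3.3** *Let $f$ satisfy (2.2) with $B\preceq\frac12I$, and let $f^*$ be its minimum. Let $\Delta_0$ be normalized, and put $R_k=\sqrt{f(c_k)-f^*}$. Suppose that*
$$t_0\le\tfrac14,\qquad 5(M+1)\le R_*<R_0\le\sqrt n/100 .$$
*Let $K$ be the first index with $R_K\le R_*$. Then the first $K$ iterations are reflections, and*
$$\frac{R_0-R_*}{\sqrt{12}}\,n^{3/2}-N\le K\le R_0\,n^{3/2}.$$

*Proof* The hypotheses force $n>250000$ and $M/N<0.001$. Since $I\preceq\nabla^2f\preceq2I$, we have
$$2(f-f^*)\le\|\nabla f\|^2\le4(f-f^*).$$

Suppose that $\Delta_0,\dots,\Delta_k$ is a reflection run with $k<K$. By (3.1), $\|g_j\|\le2.1R_0$ for $j\le k$, so Lemma 3.2 gives $t_k<0.4$. Moreover $b_k\le\frac12$ and $\|g_k\|\ge\sqrt2R_*>3M+4$. By Lemma 3.1 the run continues for another step. Thus all iterations before $K$ are reflections.

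The function $\sqrt{f-f^*}$ is 1-Lipschitz, so Lemma 2.2 gives the lower bound on $K$.

For the upper bound put $\Psi_k=\Phi_k-f^*$. For $k<K$, (2.7) gives $0<\Psi_k\le R_k^2$, and (2.6) gives
$$\Psi_k-\Psi_{k+1}\ge\omega\bigl(\sqrt2R_k-2.01(M+1)\bigr)\ge\omega R_k\ge\omega\sqrt{\Psi_k}.$$
So $\sqrt{\Psi_k}-\sqrt{\Psi_{k+1}}\ge\omega/2$ whenever $k+1<K$. Therefore $K\le1+2R_0/\omega\le R_0n^{3/2}$. □

We now turn to a valley,
$$f(u,v)=u^2/\kappa+\|v\|^2,\qquad (u,v)\in\mathbb R\times\mathbb R^{n-1}. \tag{3.2}$$
Let $e$ be the unit vector along the $u$-axis. For $\kappa\ge1$, condition (2.2) holds with $B=ee^T$ and $M=1$.

There are two new difficulties. The initial level set no longer confines the gradient to a size of order $\sqrt n$. Also, if $z_N$ ever points nearly along the valley, an expansion may be accepted. We overcome both by showing that the reflections keep the simplex near the valley floor.

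For $c_k=(u_k,v_k)$, let
$$a_k=2u_k/\kappa,\qquad r_k=2\|v_k\|$$
be the slopes along and across the valley. Then $\|g_k\|^2=a_k^2+r_k^2$ and $f(c_k)=(\kappa a_k^2+r_k^2)/4$.

**Theorem 3.4** *Let $f$ be given by (3.2) with $\kappa\ge100$, and let $\Delta_0$ be normalized. Suppose that*
$$t_0\le\tfrac1{100},\qquad r_0\le a_0,\qquad 28\le a_*<a_0\le\sqrt n/300 .$$
*Let $K$ be the first index with $a_K\le a_*$. Then the first $K$ iterations are reflections, $r_k\le1.3\,a_k$ for $k<K$, and*
$$\frac{\kappa(a_0-a_*)}7\,n^{3/2}-N\le K\le\frac{\kappa(a_0-a_*)+a_0}4\,n^{3/2}. \tag{3.3}$$

*Proof* The hypotheses force $n>7\cdot10^7$. By (2.6), each reflection therefore satisfies
$$\Phi_i-\Phi_{i+1}\ge\omega(\|g_i\|-4.001). \tag{3.4}$$
Suppose that $\Delta_0,\dots,\Delta_k$ is a reflection run with $k<K$. By (3.1) and $r_0\le a_0$,
$$28<a_i\le1.01\,a_0\qquad(i\le k). \tag{3.5}$$
We show in two steps that the run continues, and then count its length.

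*Step 1: $r_k\le1.3\,a_k$.* Put $U_i=\Phi_i-(\kappa+\frac32)a_i^2/4$. By (2.7),
$$r_i^2-\tfrac32a_i^2-2.84(\|g_i\|+1)\le4U_i\le r_i^2-\tfrac32a_i^2. \tag{3.6}$$
Let $j\le k$ be the last index with $r_j^2\le\frac32a_j^2$. Such an index exists because $r_0\le a_0$, and we may assume that $j<k$. Then $U_j\le0$, and $\|g_i\|>1.581\,a_i$ for $j<i\le k$.

Let $\vartheta=2.83\,\omega/\kappa$ and $w_l=\max\{a_j-\vartheta(l+N),0\}$. Since $\sqrt{12}/(N\sqrt n)\le1.415\,\omega$, Lemma 2.2 gives $a_{j+l}\ge w_l$ for $0\le l\le k-j$. Hence
$$a_j^2-a_k^2\le(a_j^2-w_0^2)+\sum_{l=0}^{k-j-1}(w_l^2-w_{l+1}^2)\le2\vartheta\Bigl(Na_j+\sum_{i=j}^{k-1}a_i\Bigr).$$
We have $(\kappa+\frac32)\vartheta/2\le1.437\,\omega$. Together with (3.4), this yields
$$U_k\le1.437\,\omega Na_j+\omega\sum_{i=j}^{k-1}\bigl(1.437\,a_i+4.001-\|g_i\|\bigr).$$
By (3.5), $1.437\,a_i+4.001<1.58\,a_i$. So the terms with $i>j$ are negative, and the term with $i=j$ is at most $0.58\,a_j$. Using $\omega N\le\sqrt{6/n}$ and $a_j\le1.01\sqrt n/300$, we get
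$$U_k\le1.44\,\omega Na_j<0.02 .$$

Now (3.6) gives $r_k^2\le\frac32a_k^2+2.84\|g_k\|+3$. If $r_k>1.3\,a_k$, then $\frac32a_k^2<0.888\,r_k^2$ and $\|g_k\|<1.262\,r_k$. It follows that $0.112\,r_k^2<3.6\,r_k+3$, and so $r_k<33$. This contradicts $r_k>1.3\cdot28$.

*Step 2: the next iteration is a reflection.* Step 1 applies to every index $i\le k$. With (3.5) it gives $\|g_i\|\le1.66\,a_0$, and Lemma 3.2 then gives $t_k<0.049$.

Let $y=|e^Tz_N|$ in $\Delta_k$, so that $b_k=y^2$. Suppose that $y^2\ge0.65$. By (2.4) and Step 1,
$$t_k+y^2\ge|g_k^Tz_N|\ge a_ky-r_k\sqrt{1-y^2}\ge28\bigl(y-1.3\sqrt{1-y^2}\bigr).$$
The function $28(y-1.3\sqrt{1-y^2})-y^2$ increases on $[0,1]$ and exceeds $0.38$ at $y^2=0.65$. This contradicts $t_k<0.049$.

Hence $t_k+3b_k<1.999<2n/N$. Since also $\|g_k\|>28>3M+4$, Lemma 3.1 shows that the run continues. By induction, all iterations before $K$ are reflections.

*Step 3: the number of iterations.* The centroid must travel at least $\kappa(a_0-a_*)/2$. Since $2\sqrt{12}<7$, Lemma 2.2 gives the lower bound in (3.3).

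For $k<K$, Step 1 and (2.7) give
$$\kappa a_k^2/4-1.2\,a_k\le\Phi_k\le(\kappa+1.69)\,a_k^2/4 .$$
Thus $A_k=2\sqrt{\Phi_k/\kappa}$ satisfies $a_k-4.8/\kappa\le A_k\le1.009\,a_k$. From $r_0\le a_0$ we also get $A_0\le a_0+a_0/(2\kappa)$.

By (3.4), $\Phi_k-\Phi_{k+1}\ge0.857\,\omega a_k$. So for $k+1<K$,
$$A_k-A_{k+1}\ge\frac{4(\Phi_k-\Phi_{k+1})}{2\kappa A_k}\ge\frac{1.69\,\omega}\kappa\ge\frac4{\kappa n^{3/2}} .$$
Therefore $K$ is finite, and
$$K-1\le\tfrac14\bigl[\kappa(a_0-a_*)+a_0/2+4.8\bigr]n^{3/2}.$$
As $a_0>28$, this implies the upper bound in (3.3). □

When $a_0$ is of order $\sqrt n$, the theorem shows that covering half the distance along the valley takes $\Theta(\kappa n^2)$ iterations. During this time the simplex does not adapt its shape at all, however large $\kappa$ is.

**Remark 3.5** The conditions on $t_0$ hold for most orientations. Rotate $\Delta_0$ about $c_0$ by a uniformly distributed orthogonal matrix. A uniform unit vector $\theta\in\mathbb R^n$ satisfies $\Pr(\theta_1\ge s)\le e^{-ns^2/2}$ for $0\le s<1$ [1, Lemma 2.2]. By (2.4) and a union bound, with probability at least $1-2/n$,
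$$t_0\le2\|g_0\|\sqrt{(\ln n)/n}+M/N .$$
In both theorems it is therefore enough for this condition that $\|g_0\|\le\frac1{250}\sqrt{n/\ln n}$.

For one special orientation, a run of length of order $\kappa n^2$ occurs already in small dimensions.

**Example 3.6** Let $n\ge10$ and $\kappa\ge1$. We use the simplicial helix studied by Coxeter [3]. Start from a normalized simplex $y_0,\dots,y_n$ and always reflect the oldest vertex:
$$y_{k+N}=\frac2n(y_{k+1}+\dots+y_{k+n})-y_k .$$
The isometry $P$ with $Py_i=y_{i+1}$ for $0\le i\le n$ then satisfies $Py_k=y_{k+1}$ for all $k$.

Put $s=\sqrt2\,\omega$ and $u^0=\kappa\sqrt{n/12}$. Let $u$ be the affine function with $u(y_i)=u^0-is$ for $0\le i\le n$. Its gradient $e$ is a unit vector, because $s^2N(N^2-1)/12=1$. Arithmetic progressions solve the recurrence, so $u(y_k)=u^0-ks$ for all $k$. In particular, the linear part of $P$ fixes $e$.

If that linear part fixes a vector $w$, then $w^Ty_k$ is an arithmetic progression, and so $w$ is parallel to $e$. The isometry induced by $P$ on $e^\perp$ therefore has a fixed point. Taking this point as the origin of the coordinate $v$, we find that $\|v(y_k)\|$ is constant.

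Now apply the algorithm to (3.2). As long as $u(y_{k+N})\ge0$, the oldest vertex is the worst and the reflected point is the best. Moreover
$$b=\frac{n^2s^2}4=\frac{3n}\nu\le\frac5{22},\qquad t\le\frac{2u^0}\kappa\cdot\frac{ns}2<1 .$$
By Lemma 3.1(ii), every expansion is rejected. Since $u^0/s>\kappa n^2/12$, the algorithm begins with at least $\kappa n^2/12-N$ reflections, for all $\beta,\gamma,\delta$. Each advances the centroid by exactly $s$ along the valley, so the constant $\sqrt{12}$ in Lemma 2.2 cannot be improved.

## 4 Consequences for adaptive parameters

### 4.1 The experiment of Gao and Han

The function in (1.2) is perfectly conditioned, but the simplex is thin in the direction $\mathbf 1$. After normalization the problem becomes a valley with $\kappa=n+1$.

**Theorem 4.1** *Consider (1.2) with $600/\sqrt n\le h\le0.05$. Let $T$ be the number of iterations until some vertex satisfies $f(x)\le\frac12f(\mathbf 1)$. For $\alpha=1$ and every choice of $\beta,\gamma,\delta$, even one that changes at every iteration, the first $T$ iterations are reflections, and*
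$$0.08\,\frac{n^{5/2}}h\le T\le0.15\,\frac{n^{5/2}}h .$$
*In particular, $1.6\,n^{5/2}\le T\le3\,n^{5/2}$ when $h=0.05$ and $n\ge1.44\cdot10^8$.*

*Proof* We have $S=S(\Delta_0)=h^2(I-\mathbf 1\mathbf 1^T/N)$. This matrix has the eigenvalue $h^2/N$ on $\mathbf 1$ and the eigenvalue $h^2$ on $\mathbf 1^\perp$. Substitute $x=S^{1/2}\xi$ and divide $f$ by $h^2$. The simplex becomes normalized, and the objective becomes (3.2) with $\kappa=N$.

The original centroid is $(1+h/N)\mathbf 1$. One vertex has the value $n$, and the others have the value $n+2h+h^2$. Hence
$$r_0=0,\qquad t_0=\frac{2/h+1}N<\frac1{100},\qquad a_0=\frac2h\Bigl(1+\frac hN\Bigr)\sqrt{\frac nN}\le\frac2h\le\frac{\sqrt n}{300}.$$
The target value becomes $\kappa\bar a^2/4$, where $\bar a=(\sqrt2/h)\sqrt{n/N}$. We have
$$\bar a>28.28,\qquad 0.585/h\le a_0-\bar a\le0.586/h .$$
Write $K(a_*)$ for the index in Theorem 3.4.

Until that index, every vertex is within distance 1 of the centroid. So a vertex can reach the target only when $a_k\le\bar a+2/\kappa$. By (3.3),
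$$T\ge K(\bar a+2/\kappa)\ge\frac{0.585N/h-2}7\,n^{3/2}-N\ge0.08\,\frac{n^{5/2}}h .$$

For the upper bound, take $a_*=\bar a-0.1$ and $K=K(a_*)$. The last step moves the centroid by less than $2/n$, so $0<a_K\le a_*$ and $r_K\le2a_*$. By (2.3),
$$\mu_K\le(\kappa+4)a_*^2/4+1\le\kappa\bar a^2/4,$$
because $\kappa(\bar a^2-a_*^2)\ge0.2Na_*\ge4a_*^2+4$. Thus $T\le K$, and the first $T$ iterations are reflections. Finally, (3.3) gives
$$T\le\tfrac14\bigl[N(0.586/h+0.1)+2/h\bigr]n^{3/2}\le0.15\,\frac{n^{5/2}}h. \qquad\square$$

Reflections dominate the whole computation, and not only its beginning, if the algorithm is stopped by the size of the simplex. Let $\sigma(\Delta)=\sqrt{\operatorname{tr}S(\Delta)/N}$ be the root mean square distance of the vertices from their centroid.

**Corollary 4.2** *In the setting of Theorem 4.1, keep the parameters fixed during the computation. Stop when $\sigma(\Delta_k)<\varepsilon$, where $0<\varepsilon\le h/2$. Then at least $T$ iterations are performed. At every time from $T$ until the algorithm stops, the fraction of the iterations so far that are not reflections is at most*
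$$\frac{13\,h}{\gamma(1-\gamma)\,\varepsilon^2\sqrt n}.$$
*For fixed $h$ and $\varepsilon$, the fraction of reflections therefore tends to 1 as $n\to\infty$, both for the standard parameters and for (1.1).*

*Proof* During the first $T$ iterations, $\sigma=hn/N>\varepsilon$. To count the other steps, we use a dimension-free form of [5, Theorem 2.1] for $x^Tx$. Put
$$q=\|d\|^2,\qquad H=f_N-f(\bar x).$$
Then $H\ge\frac1n\sum_{i\le n}\|x_i-\bar x\|^2$, so $H+q\ge\sigma^2$ by (2.1). Replacing $x_N$ by $\bar x+\theta d$ lowers $\sum_if_i$ by $(1-\theta)(H+\theta q)$.

- An inside contraction has $\theta=\gamma$. The decrease is at least $\gamma(1-\gamma)(H+q)$.
- An outside contraction has $\theta=-\gamma$ and requires $H>q$. The decrease is at least $\frac12(1-\gamma^2)(H+q)$.
- An expansion requires $f_e<f_r$, which implies $H>3q$. The decrease exceeds $2(H-q)>H+q$.

Shrinks do not occur for strictly convex functions [9, Lemma 3.5]. So every step other than a reflection lowers $\sum_if_i$ by at least $\gamma(1-\gamma)\varepsilon^2$. This sum is nonnegative, nonincreasing, and initially at most $N^2$. Hence there are at most $N^2/\bigl(\gamma(1-\gamma)\varepsilon^2\bigr)$ such steps. Dividing by the lower bound on $T$ completes the proof. □

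Unlike the parameters, the initial simplex does change the exponent.

**Corollary 4.3** *Let $f(x)=x^Tx$ and $n\ge10^6$. Let $\Delta_0$ be a regular simplex with centroid $\mathbf 1$, edge $\sqrt{2n}/10$ and uniformly random orientation. With probability at least $1-2/n$, for every choice of $\beta,\gamma,\delta$,*
$$0.5\,n^{3/2}\le T\le10\,n^{3/2}.$$

*Proof* After normalization, $f(\xi)=\|\xi\|^2$, $M=0$, $R_0=10$, and the target value is 50. By Remark 3.5, with the stated probability $t_0\le40\sqrt{(\ln n)/n}<\frac14$. No vertex reaches the target while $R_k>8.08$. Once $R_k\le7$, we have $\mu_k\le50$. Apply Theorem 3.3 with $R_*=8.08$ and with $R_*=7$. □

### 4.2 A lower bound for every strictly convex function

If the initial simplex is smaller than in Section 3, expansions may be accepted. With the parameters (1.1), however, they enlarge the simplex only on a time scale of $n^2$ iterations. This requires no assumption on the Hessian.

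**Theorem 4.4** *Let $n\ge48$, $\alpha=1$ and $1<\beta\le1+2/n$, and let $f$ be strictly convex. For every nondegenerate $\Delta_0$, every unit vector $e$ and every vertex $x$ of $\Delta_k$,*
$$|e^T(x-c_0)|\le\tfrac12\sqrt{n\,e^TS(\Delta_0)e}\;\exp(48k/n^2).$$
*In particular, starting from a coordinate simplex of step $h$, at least*
$$\frac{n^2}{48}\ln\frac{2D}h$$
*iterations are needed to produce a vertex with $\|x-c_0\|\ge D\sqrt n$.*

*Proof* There are no shrinks [9, Lemma 3.5]. Put $Q_k=e^TS(\Delta_k)e$. By (2.1), only an expansion can increase $Q$. If $c'$ is the centroid after an expansion and $\zeta=e^T(x_e-c')$, then the increase is
$$(1-\beta^{-2})\frac Nn\,\zeta^2\le\frac4n\,\zeta^2. \tag{4.1}$$

Divide the iterations into blocks of length $m=\lfloor N/2\rfloor$. Fix a block, and let $Q^*$ be the largest value of $Q$ in it, including both ends. Choose $N-m$ vertices that do not move during the block. Suppose that their mean $e$-coordinate differs by $\eta$ from that of the centroid of some simplex in the block. Then
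$$Q^*\ge\eta^2N(N-m)/m\ge N\eta^2 .$$
So any two centroids in the block differ by at most $2\sqrt{Q^*/N}$ in the direction $e$.

An accepted expansion point is strictly better than the other $n$ vertices. It cannot be removed until all of them have been removed. Hence all expansion points accepted in the block are vertices of its last simplex. Comparing with the centroid of that simplex, we obtain
$$\Bigl(\sum\zeta^2\Bigr)^{1/2}\le\sqrt{Q^*}+2\sqrt{mQ^*/N}\le(1+\sqrt2)\sqrt{Q^*},$$
where the sum runs over the expansions in the block. By (4.1), $Q^*\le Q_{\rm start}+24Q^*/n$. As $n\ge48$, this gives
$$\sqrt{Q^*}\le\chi\sqrt{Q_{\rm start}},\qquad \chi=1+24/n .$$

The first $k$ iterations lie in $l\le2k/n+1$ blocks. Adding the displacements of the centroid, and then the distance from the centroid to $x$, we get
$$|e^T(x-c_0)|\le\sqrt{Q_0}\Bigl(\frac2{\sqrt N}\sum_{i=1}^l\chi^i+\chi^l\Bigr)\le\Bigl(\frac{\sqrt n}8+1\Bigr)\sqrt{Q_0}\,\chi^l .$$
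Now $\chi^l\le\exp(\frac12+48k/n^2)$ and $(\frac18+48^{-1/2})\exp(\frac12)<\frac12$. This proves the first assertion. For a coordinate simplex, $S(\Delta_0)\preceq h^2I$, which gives the second. □

## 5 Final remarks and future research

We have determined, up to a factor of less than two, how long the Nelder-Mead algorithm takes to halve the objective in the experiment of Gao and Han when $n$ is very large. In this regime their diagnosis is correct: the time is spent on reflections, and a suitable larger initial simplex helps. Adapting $\beta,\gamma,\delta$ does not help, because the steps that these parameters control are never accepted.

The results have three limitations. First, the dimensions required in Theorems 3.3, 3.4 and 4.1 are far beyond those used in practice. These theorems neither explain nor contradict the advantage of (1.1) observed for $n\le100$. Example 3.6 shows that the mechanism is present from $n=10$ on, but we do not know the dimension at which it takes over in (1.2). Second, we follow the iterates only while the gradient is large relative to the simplex, and we make no claim about eventual convergence. Third, the choice $\alpha=1$ is essential, since other reflection parameters change $S(\Delta)$.

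Two questions remain open. One is whether Theorem 3.3 extends, for a randomly oriented simplex, to all Hessians of bounded condition number. The other is whether the speed limit of Lemma 2.2 is asymptotically attained in (1.2). For fixed $h$, this would give $T\sim(2-\sqrt2)\,n^{5/2}/(4\sqrt3\,h)$.

## References

1. Ball, K.: An elementary introduction to modern convex geometry. In: Flavors of Geometry, MSRI Publ. 31, pp. 1–58. Cambridge University Press (1997)
2. Cao, L., Hu, W., Wang, J.: Complexity analysis of the regular simplicial search method with reflection and shrinking steps for derivative-free optimization. arXiv:2508.16561 (2025)
3. Coxeter, H.S.M.: The simplicial helix and the equation $\tan n\theta=n\tan\theta$. Canad. Math. Bull. **28**, 385–393 (1985)
4. Galántai, A.: Convergence of the Nelder-Mead method. Numer. Algorithms **90**, 1043–1072 (2022)
5. Gao, F., Han, L.: Implementing the Nelder-Mead simplex algorithm with adaptive parameters. Comput. Optim. Appl. **51**, 259–277 (2012)
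6. Han, L., Neumann, M.: Effect of dimensionality on the Nelder-Mead simplex method. Optim. Methods Softw. **21**, 1–16 (2006)
7. Hosking, J.R.M.: L-moments: analysis and estimation of distributions using linear combinations of order statistics. J. R. Stat. Soc. B **52**, 105–124 (1990)
8. Lagarias, J.C., Poonen, B., Wright, M.H.: Convergence of the restricted Nelder-Mead algorithm in two dimensions. SIAM J. Optim. **22**, 501–532 (2012)
9. Lagarias, J.C., Reeds, J.A., Wright, M.H., Wright, P.E.: Convergence properties of the Nelder-Mead simplex method in low dimensions. SIAM J. Optim. **9**, 112–147 (1998)
10. McKinnon, K.I.M.: Convergence of the Nelder-Mead simplex method to a nonstationary point. SIAM J. Optim. **9**, 148–158 (1998)
11. Nelder, J.A., Mead, R.: A simplex method for function minimization. Comput. J. **7**, 308–313 (1965)
12. Spendley, W., Hext, G.R., Himsworth, F.R.: Sequential application of simplex designs in optimisation and evolutionary operation. Technometrics **4**, 441–461 (1962)
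13. Torczon, V.: Multi-directional Search: A Direct Search Algorithm for Parallel Machines. Ph.D. thesis, Rice University (1989)
14. Wessing, S.: Proper initialization is crucial for the Nelder-Mead simplex search. Optim. Lett. **13**, 847–856 (2019)
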